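# Learning To Allocate a Reusable Resource: Optimal Regret Against Two Benchmarks at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** IID offers arrive one at a time for a resource that is blocked for $d$ rounds whenever it is allocated. Offers that arrive in blocked rounds are never seen. Faw, Papadigenopoulos, Caramanis and Shakkottai showed that the best asymptotic competitive ratio against a prophet is $\rho=\frac{d+1}{2d+1}$. For an unknown distribution on $[0,1]$, they gave a policy whose $\rho$-approximate regret after $n$ rounds is $O(\sqrt{n\log n}+d^3\log n)$. We reduce this bound to a universal constant. The same policy has regret $O(\sqrt{\mathsf{ON}})$, and hence $O(\sqrt{\lceil n/d\rceil})$, against the value $\mathsf{ON}$ of the optimal online policy. Against this benchmark, the earlier policy has linear regret. Both of our bounds are tight up to universal constants, the second even if blocked offers are visible. We also show that, for every distribution with finite mean, the ratio $\rho$ is attained asymptotically by one threshold computed from fewer than $d+1$ samples in expectation.

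**Key words:** Prophet inequalities; reusable resources; online learning; minimax regret

## 1 INTRODUCTION

Optimal stopping theory asks how much is lost by deciding before the future is known. In the classical prophet inequality, a *gambler* sees independent rewards in sequence and may keep one, while a *prophet* keeps the largest. A gambler who knows the distributions can earn half of the prophet's expected reward [12], and a single threshold suffices [15].

Faw, Papadigenopoulos, Caramanis and Shakkottai [6] introduced a recurrent version of this problem, suited to rentals and fixed-length work assignments. The rewards are IID and the gambler may collect many of them, but after each one she can neither collect nor observe for $d$ rounds. They proved that the $(1-\frac1{d+1})$-quantile, used as a threshold, achieves the optimal asymptotic ratio $\rho=\frac{d+1}{2d+1}$. Their main learning result [6, Theorem 4.1] states that, for an unknown distribution on $[0,1]$, the empirical quantile falls short of $\rho$ times the prophet's reward by $O(\sqrt{n\log n}+d^3\log n)$.

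This result leaves two kinds of loss to address. The first is the additive term, which grows with both $n$ and $d$. The second is hidden in the benchmark, since an informed gambler can often earn much more than a $\rho$-fraction of the prophet's reward. For rewards uniform on $[0.9,1]$, the quantile rule and its empirical version earn at most $1/(2d+1)$ per round in the long run, while accepting everything earns $0.95/(d+1)$. We give one policy that minimizes both losses, up to universal constants.

### 1.1 Main challenges and our contributions

Let $\mathsf{ON}$ be the value of the best online policy that knows the distribution and the horizon. Our main result (Theorem 4.1) is a policy that knows only $d$ and satisfies

$$\mathbb E[\mathsf{ALG}]\ \ge\ \max\Big\{\rho\,\mathbb E[\mathsf{OPT}]-C,\ \ \mathsf{ON}-C\sqrt{\mathsf{ON}}\Big\}$$

for a universal constant $C$, every horizon, and every distribution on $[0,1]$. For $n/d$ above a universal constant, the worst-case bounds compare as follows.

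| | Faw et al. [6] | This paper |
|---|---|---|
| $\rho$-regret of the policy | $O(\sqrt{n\log n}+d^3\log n)$ | $O(1)$ |
| Its regret against $\mathsf{ON}$ | linear in $n$ | $O(\sqrt{n/d})$ |
| Lower bound against $\mathsf{ON}$ | $\Omega(\sqrt n/d^{3/2})$ | $\Omega(\sqrt{n/d})$ |

The lower bound of [6] is written there in terms of $\rho$-regret. Section 5.2 explains why it must be read as a bound against $\mathsf{ON}$.

*Bounding the prophet by an average of thresholds.* We bound the prophet separately above each reward value. After a change of variables, $\rho$ times this bound is exactly the value of a *random* threshold, and that threshold can be sampled without estimating anything. This gives a prophet inequality that needs no knowledge of the distribution and has a smaller additive loss than the known-distribution guarantee [6, Theorem 3.1].

*Learning without falling below the average.* On the instances that make $\rho$ tight, the two benchmarks nearly coincide. A square-root regret bound against $\mathsf{ON}$ therefore does not imply bounded $\rho$-regret. We keep, for every possible offer, a probability of accepting it, and update this probability linearly in an unbiased signal. The probability of a wrong decision is then a supermartingale, so learning never lowers the expected reward. Since wrong acceptances also suppress observations, the step size decays with the number of offers seen.

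*Matching lower bounds.* Neither guarantee can be improved by more than a constant factor. This answers, in the minimax sense, two questions from the conclusion of [6]: the regret scales as $d^{-1/2}$, and seeing blocked offers does not change its order.

### 1.2 Related work

*Prophet inequalities and secretary problems.* The maximum of several samples is used as a threshold by Correa et al. [4] and Rubinstein et al. [14]. We take a geometric number of samples. For the temp secretary problem of Fiat et al. [7], Kesselheim and Tönnis [11] obtain the ratio $1/2-O(\sqrt\gamma)$, where $\gamma$ plays the role of $d/n$. Their model has adversarial values, random arrival times and full observation. Kessel et al. [10] prove a tight ratio of $1/2$ in a stationary model with known parameters.

*Learning to allocate time.* The closest result against the online optimum is due to Boursier et al. [2], whose tasks arrive as a Poisson process and have duration-dependent rewards. With unit arrival rate, rewards in $[0,1]$ and durations at most $d$, their bound for observed rewards reads $O(d\sqrt n)$. The equation $x=d\,\mathbb E(X-x)^+$ behind our update is the counterpart of their equation for the optimal profitability. Harada et al. [8] study how to combine per-round baseline guarantees with sublinear regret when a stopping problem is repeated.

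*Regret to the best and to the average.* Even-Dar et al. [5] showed that constant regret to the average expert is compatible with square-root regret to the best, up to logarithmic factors, under full information; see also [9, 16]. That linear updates can make expected performance monotone is the classical *absolute expediency* of learning automata [13, 1]. Our update is of this type and is related to Prod [3]. Treating a distribution function as a continuum of binary problems is familiar from probabilistic forecasting [18]. Our episodes of equal expected length follow the idea of Schweitzer's transformation of semi-Markov problems [17].

## 2 PRELIMINARIES

**Model.** The rewards $X_1,X_2,\dots$ are IID copies of a nonnegative variable $X$ with c.d.f. $F$ and $0<\mathbb E[X]<\infty$. If the resource is available in round $t$, the gambler sees $X_t$ and collects or skips it. Collecting blocks rounds $t+1,\dots,t+d$, whose rewards are not seen. The resource is initially available. The gambler may randomize, and knows the integer $d\ge1$ but neither $F$ nor the horizon $n$. We write

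$$D=d+1,\qquad \rho=\frac{D}{2d+1},\qquad \alpha=\frac1{2d+1}.$$

The symbol $\lesssim$ hides universal constants only. We make no attempt to optimize them.

**Benchmarks and regret.** Let $\mathsf{ALG}$ be the gambler's reward in rounds $1,\dots,n$, and let $\mathsf{OPT}$ be the best feasible reward in hindsight. Let $\mathsf{ON}$ be the largest expected reward of an online policy that knows $F$ and $n$ and also sees the rewards of blocked rounds. Define

$$\mathrm{Regret}_\rho(n)=\rho\,\mathbb E[\mathsf{OPT}]-\mathbb E[\mathsf{ALG}],\qquad \mathrm{Regret}(n)=\mathsf{ON}-\mathbb E[\mathsf{ALG}].$$

The first is the $\rho$-approximate regret of [6, Eq. (1)].

**Ties, ranks and levels.** We allow $F$ to have atoms. An *offer* is a reward together with an independent uniform tag drawn by the gambler, and offers are compared lexicographically. The *rank* of an offer is the probability that an independent offer exceeds it. Ranks are uniform on $(0,1)$. Almost surely, the better of two offers has the smaller rank, and an offer of rank $p$ has reward $Q(p)=F^{-1}(1-p)$.

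Set

$$p(u)=\frac{1-u}{1+du},\qquad z(u)=\frac{1+du}{D}=\frac1{1+d\,p(u)},\qquad x(u)=Q(p(u)).$$

The map $p$ is a decreasing involution of $[0,1]$, and $z(u)\ge u$. An offer of rank $p(u)$ is said to have *level* $u$; its reward is $x(u)$. *Threshold* $u$ accepts the offers of level above $u$, which have probability $p(u)$. Thus threshold $0$ accepts everything and threshold $1$ accepts nothing. Ranks and levels are used only in the analysis.

## 3 CONSTRUCTING AN OPTIMALLY COMPETITIVE POLICY FROM FEW SAMPLES

We start with a policy that addresses only the prophet benchmark. Its analysis supplies the tools for Section 4.

> **Algorithm 1: A sampled threshold**
>
> With probability $\alpha$, accept every offer seen. Otherwise:
>
> 1. Draw $N\in\{1,2,\dots\}$ from the geometric distribution with mean $D$.
> 2. Skip the first $N$ offers, and let $\tau$ be the best of them.
> 3. From then on, accept every offer seen that exceeds $\tau$.

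The level of $\tau$ is uniform whatever $F$ is, since

$$\Pr[\text{level of }\tau\le u]=\mathbb E\big[(1-p(u))^N\big]=\frac{1-p(u)}{1+d\,p(u)}=u. \tag{1}$$

**Theorem 3.1.** *For every $F$ with finite mean and all $n,d\ge 1$, Algorithm 1 satisfies*

$$\mathbb E[\mathsf{ALG}]\ge\rho\,\frac{n-2d}{n+d}\,\mathbb E[\mathsf{OPT}]\qquad\text{and}\qquad \mathrm{Regret}_\rho(n)\le 2d\,\mathbb E[X].$$

*If the rewards lie in $[0,1]$, then $\mathrm{Regret}_\rho(n)\le 3/2$.*

For comparison, the additive loss in [6, Theorem 3.1] is $(\rho D+ed)\,\mathbb E[X]$, and that policy needs to know $F$.

### 3.1 Competitive analysis of Algorithm 1

**The value of a threshold.** Define

$$v(u)=(1+du)\int_0^{p(u)}Q(q)\,\mathrm dq,\qquad v^*=\max_{u\in[0,1]}v(u).$$

The next two lemmas, proved in Appendix A, show that $v$ is concave and that $v(u)$ is the long-run reward of threshold $u$ per $D$ rounds.

**Lemma 3.2.** *The function $v$ is nonnegative, absolutely continuous and concave, with $v(1)=0$. A nonincreasing version of its derivative is*

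$$v'(u)=d\,\mathbb E(X-x(u))^+-x(u)=\frac{(d/D)\,v(u)-x(u)}{z(u)}. \tag{2}$$

**Lemma 3.3.** *Over $n$ rounds, starting with the resource available, threshold $u$ earns at least $n\,v(u)/D$ in expectation. Its expected number of acceptances is at most $(n+d)\frac{p(u)}{1+d\,p(u)}$. Moreover,*

$$n\,v^*/D\le\mathsf{ON}\le(n+d)\,v^*/D.$$

**Bounding the prophet.** Let

$$B=\int_0^1x(u)\,\mathrm du,\qquad \beta=\alpha\,v(0)+(1-\alpha)\int_0^1v(u)\,\mathrm du .$$

By (1), $\beta$ is the mean value of the threshold used by Algorithm 1.

**Lemma 3.4.** *We have $\mathbb E[\mathsf{OPT}]\le(n+d)B/D$, $\ v^*\le B\le D\,\mathbb E[X]$, and $\beta=\rho B$.*

*Proof.* Fix $y\ge0$ and let $q_y=\Pr[X>y]$. Consider the greedy rule that takes every reward above $y$ whenever it can. By induction, its $j$-th acceptance comes no later than the $j$-th reward above $y$ in any feasible selection. So the prophet collects no more such rewards than the greedy rule does. Applying Lemma 3.3 and integrating over $y$ gives

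$$\mathbb E[\mathsf{OPT}]\le(n+d)\int_0^\infty\frac{q_y}{1+dq_y}\,\mathrm dy .$$

The set $\{u:x(u)>y\}$ has measure $1-p(q_y)=Dq_y/(1+dq_y)$, so the integral equals $B/D$. This proves the first claim and $B\le D\,\mathbb E[X]$. Letting $n\to\infty$ in $nv^*/D\le\mathbb E[\mathsf{OPT}]\le(n+d)B/D$ gives $v^*\le B$.

By (2), the derivative of $(1+du)\,v(u)$ is $2d\,v(u)-D\,x(u)$. Integrating over $[0,1]$ gives $DB=v(0)+2d\int_0^1v$. Dividing by $2d+1$ gives $\rho B=\beta$. □

**Proof of Theorem 3.1.** Let $U$ be the threshold used, and set $N=0$ if the policy accepts everything. Given $N$ and $U$, Lemma 3.3 bounds the expected reward below by

$$(n-N)^+\,v(U)/D\ge\big(n\,v(U)-Nv^*\big)/D .$$

Since $\mathbb E[N]=(1-\alpha)D=2\rho d$ and $\rho v^*\le\beta$, we get $\mathbb E[\mathsf{ALG}]\ge(n-2d)\beta/D$. Lemma 3.4 gives $\rho\,\mathbb E[\mathsf{OPT}]\le(n+d)\beta/D$. This proves the multiplicative bound, which is trivial for $n<2d$. It also gives

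$$\mathrm{Regret}_\rho(n)\le\frac{3d}{D}\,\beta=\frac{3d}{2d+1}\,B .$$

Now use $B\le D\,\mathbb E[X]$ and $\rho\le2/3$, or use $B\le1$ for rewards in $[0,1]$. □

## 4 DESIGNING A POLICY THAT IS OPTIMAL FOR BOTH BENCHMARKS

From now on the rewards lie in $[0,1]$, so $v^*\le1$. The policy is built from the following subroutine, which takes a set $\mathcal S$ of offers.

> **Episode($\mathcal S$).** Observe offers one at a time. If an offer lies in $\mathcal S$, collect it, wait out the $d$ blocked rounds, and end the episode. Otherwise skip it, and end the episode with probability $1/D$.

The policy runs in epochs. Each epoch first samples *pilot* thresholds, much as Algorithm 1 does, and then adjusts their empirical distribution function $A$.

> **Algorithm 2: Learning from sampled thresholds**
>
> For $\ell=2,4,8,\dots$, run the following epoch, with $m=\ell^2$.
>
> 1. **Pilots.** For $j=1,\dots,\ell$, run Episode($\emptyset$) three times and record the best offer of each run. With probability $\alpha$, set $\tau_j=-\infty$. Otherwise, let $\tau_j$ be the first recorded offer or the median of the three, with equal probability.
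> 2. **Initialization.** For every possible offer $o$, set
> $$A(o)=\frac{1+|\{j:\tau_j<o\}|}{\ell+2}.$$
> 3. **Learning.** Repeat $m$ times:
>    - Draw $\omega$ uniformly from $(0,1)$ and run Episode($\{o:A(o)>\omega\}$).
>    - Process the rewards seen in that episode in order. When processing $Y_i$, the $i$-th reward seen since Step 3 began, update every offer $o$, of reward $x$, by
> $$A(o)\leftarrow A(o)+\eta_i(x)\Big(\frac xd-(Y_i-x)^+\Big)A(o)\big(1-A(o)\big),$$
> where
> $$\eta_i(x)=\tfrac14\min\Big\{1,\ x^{-1/2}\big(m\lceil i/D\rceil\big)^{-1/4}\Big\}.$$

The function $A$ is needed only at the current offer. It can be evaluated in round $t$ with $O(t)$ operations by replaying the stored rewards.

**Theorem 4.1.** *There is a universal constant $C$ such that, for every distribution on $[0,1]$ and all $n,d\ge1$, Algorithm 2 satisfies*

$$\mathrm{Regret}_\rho(n)\le C\qquad\text{and}\qquad \mathrm{Regret}(n)\le C\sqrt{\mathsf{ON}}\le C\sqrt{\lceil n/(d+1)\rceil}.$$

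### 4.1 Regret analysis of Algorithm 2

We first express both regrets as sums over episodes. We then show that the pilots are good on average and that learning preserves this. Finally, we bound the number of errors at each level and integrate over the levels.

**From rounds to episodes.** Every episode uses a threshold. Indeed, $\eta_i(x)$ is nonincreasing and $x\,\eta_i(x)$ is nondecreasing in $x$. Hence $c=\eta_i(x)\big(x/d-(Y_i-x)^+\big)$ is nondecreasing in $x$, and $|c|\le1/4$. For $a\in(0,1)$, the quantity $a+ca(1-a)$ lies in $(0,1)$ and is nondecreasing in both $a$ and $c$. So $A$ remains a nondecreasing function with values in $(0,1)$.

Let $U_1,U_2,\dots$ be the thresholds of all episodes, including those of Step 1, which have threshold $1$. Put $k_0=\lfloor n/D\rfloor$.

**Lemma 4.2.** *An episode with threshold $u$ sees a geometric number of offers with mean $D\,z(u)$. Its expected length is $D$ and its expected reward is $v(u)$. Moreover,*

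$$\mathrm{Regret}(n)\le\sum_{k\le k_0}\big(v^*-\mathbb E\,v(U_k)\big)+2v^*\sqrt{k_0}+3, \tag{3}$$

$$\mathrm{Regret}_\rho(n)\le\sum_{k\le k_0}\big(\beta-\mathbb E\,v(U_k)\big)+2v^*\sqrt{k_0}+3. \tag{4}$$

*Proof.* Write $p=p(u)$. Each offer ends the episode with probability $p+(1-p)/D=1/(Dz(u))$. In expectation it accounts for $1+dp$ rounds and reward $\int_0^pQ$. Wald's identity gives the expected length and reward. The length is at most $d$ plus a geometric variable of mean at most $D$. Its second moment is therefore at most $5D^2$, and its variance at most $4D^2$.

Let $S_k$ be the total length of the first $k$ episodes minus $kD$. This is a martingale. The index $K$ of the episode containing round $n$ is a stopping time, and $K\le n$. If $K<k_0$, then $S_K\ge n-KD\ge D(k_0-K)$. Consequently,

$$\mathbb E(k_0-K)^+\le\mathbb E|S_{K\wedge k_0}|/D\le2\sqrt{k_0}.$$

The first $K$ episodes earn $\mathbb E\sum_{k\le K}v(U_k)$ in expectation. By memorylessness, the part collected after round $n$ has expectation at most $v^*\le1$. Hence

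$$\mathbb E[\mathsf{ALG}]\ge\sum_{k\le k_0}\mathbb E\,v(U_k)-2v^*\sqrt{k_0}-1 .$$

Lemmas 3.3 and 3.4 give $\mathsf{ON}\le(k_0+2)v^*$ and $\rho\,\mathbb E[\mathsf{OPT}]\le(k_0+2)\beta$, and (3) and (4) follow. □

**The quality of the pilots.** Assign level $0$ to a pilot equal to $-\infty$. Let $W$ be the c.d.f. of a pilot's level, and let $\beta^+=\int v\,\mathrm dW$. Since $v$ is concave, taking a median raises the mean value above $\beta$. This margin pays for sampling the pilots, unless $v^*$ is already well above $\beta$. The proof is in Appendix B.

**Lemma 4.3.** *For $0<u<1$,*

$$z(u)/2\le W(u)\le2z(u),\qquad (1-u)/3\le1-W(u)\le2(1-u). \tag{5}$$

*Moreover, at least one of the following holds:*

$$\text{(a)}\ \ \beta^+-\beta\ge(v^*)^2/64,\qquad\qquad\text{(b)}\ \ v^*-\beta\ge v^*/12 .$$

**Learning does not lower the expected value.** Fix an epoch. For the analysis, continue its Step 3 indefinitely, which leaves its first $m$ episodes unchanged. Whether a reward is seen depends only on the past, so $Y_1,Y_2,\dots$ are IID and independent of the pilots. We use the following notation.

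- $\mathcal G_i$ is the history through the handling of offer $i$, including whether it ends its episode.
- $A_i(u)$ is the value of $A$ at level $u$ after $i$ updates.
- $\hat U_k$ is the threshold of the $k$-th learning episode, and $N_k$ is the number of offers it sees.
- $I_k=N_1+\dots+N_{k-1}$, which is a stopping time.

Let $\Delta(u)=|v'(u)|$. Call a level *high* if $v'(u)<0$ and *low* if $v'(u)>0$. Levels with $\Delta(u)=0$ play no role. High levels should be accepted and low levels skipped, so we define the error probability

$$P_i(u)=\begin{cases}1-A_i(u)&\text{if $u$ is high,}\\ A_i(u)&\text{if $u$ is low.}\end{cases}$$

We omit $u$ when it is fixed, and write $x=x(u)$ and $\eta_i=\eta_i(x)$. The update becomes

$$P_i=P_{i-1}-\eta_i\xi_i\,P_{i-1}(1-P_{i-1}), \tag{6}$$

where $\xi_i=\pm\big(x/d-(Y_i-x)^+\big)$, with the plus sign for high levels. By (2),

$$|\xi_i|\le1,\qquad\mathbb E\,\xi_i=\frac\Delta d,\qquad\mathbb E\,\xi_i^2\le\frac xd+\mathbb E(X-x)^+\le\frac{2x+\Delta}{d}. \tag{7}$$

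**Lemma 4.4.** *Each $(P_i(u))_{i\ge0}$ is a supermartingale. For every $k$,*

$$v^*-\mathbb E\,v(\hat U_k)=\int_0^1\Delta(u)\,\mathbb E[P_{I_k}(u)]\,\mathrm du, \tag{8}$$

*and $\mathbb E\,v(\hat U_k)\ge\beta^+-2v^*/\ell$.*

*Proof.* The first claim follows from (6) and (7). By concavity, $v^*-v(\hat U_k)$ is the integral of $\Delta$ over the low levels above $\hat U_k$ and the high levels below it. Given $\mathcal G_{I_k}$, level $u$ is in the accepted set with probability $A_{I_k}(u)$. Fubini's theorem gives (8).

Optional stopping gives $\mathbb E P_{I_k}\le\mathbb E P_0$, so $\mathbb E\,v(\hat U_k)\ge\mathbb E\,v(\hat U_1)$. The threshold $\hat U_1$ is uniform on the multiset consisting of $0$, $1$ and the $\ell$ pilot levels. Thus $\mathbb E\,v(\hat U_1)\ge\frac{\ell}{\ell+2}\beta^+\ge\beta^+-2v^*/\ell$. □

**Counting the errors at one level.** The next lemma handles the missing observations. Once enough offers have been seen, errors are unlikely. Before that, we charge errors to the episodes that reject level $u$, each of which sees at least $Dz(u)$ offers in expectation. Set

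$$b=\max\{x,v^*\},\qquad\kappa=\Delta\sqrt{m/b},\qquad w=\begin{cases}z&\text{if $u$ is high,}\\ z\cdot(1-u)&\text{if $u$ is low.}\end{cases}$$

**Lemma 4.5.** *For every high or low level $u\in(0,1)$ and every integer $r\in[1/v^*,m]$,*

$$\sum_{k=1}^m\mathbb E P_{I_k}\le\frac{144}{w}\Big(r+m\exp\Big(-\frac\kappa8\,(r/m)^{3/4}\Big)\Big).$$

*Proof.* Let $s=rD$, and let $O_i=P_i/(1-P_i)$ be the odds of an error.

*Initial odds.* We have $1-P_0=(1+\mathrm{Bin}(\ell,\pi))/(\ell+2)$, where $\pi=W(u)$ for high levels and $\pi=1-W(u)$ for low levels. Since

$$\mathbb E\,\frac1{1+\mathrm{Bin}(\ell,\pi)}=\frac{1-(1-\pi)^{\ell+1}}{(\ell+1)\pi},$$

we get $\mathbb E\,O_0\le2/\pi$. By (5),

$$\mathbb E\,O_0\le\frac4z\ \text{ for high levels},\qquad\mathbb E\,O_0\le\frac6{1-u}\ \text{ for low levels}. \tag{9}$$

*Evolution of the odds.* Put $h_i=\eta_i\xi_i$, so that $|h_i|\le1/4$. By (6),

$$\frac{O_i}{O_{i-1}}=1-\frac{h_i}{1+h_iP_{i-1}}\le1-h_i+2h_i^2 .$$

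Thus $O_i\le O_0Z_i$, where $Z_i=\prod_{j\le i}(1-h_j+2h_j^2)$. The factors are positive, mutually independent, and independent of $O_0$. For $|h|\le1/4$ we have $(1-h+2h^2)^2\le1-2h+7h^2$. Together with (7) and $\eta_i\le1/4$, this gives

$$\mathbb E[1-h_i+2h_i^2]\le1-\frac{\eta_i\Delta}{2d}+\frac{4x\eta_i^2}{d},\qquad\mathbb E\big[(1-h_i+2h_i^2)^2\big]\le1+\frac{14x\eta_i^2}{d}.$$

The step sizes satisfy

$$x\sum_{i\le s}\eta_i^2\le\frac{D}{16\sqrt m}\sum_{j\le m}\frac1{\sqrt j}\le\frac D8\le\frac d4,\qquad\sum_{i\le s}\eta_i\ge\frac{rD}{4\sqrt b\,(mr)^{1/4}} .$$

The second bound uses $b\ge x$ and $m\ge r\ge1/b$. It follows that

$$\mathbb E Z_s\le\exp\Big(1-\frac\kappa8\,(r/m)^{3/4}\Big). \tag{10}$$

Also, $Z_i^2/\prod_{j\le i}(1+14x\eta_j^2/d)$ is a nonnegative supermartingale, and the denominator is at most $e^{7/2}$ for $i\le s$. Ville's maximal inequality gives $\Pr[\max_{i\le s}Z_i\ge\lambda]\le e^{7/2}/\lambda^2$. Therefore

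$$\mathbb E\max_{i\le s}Z_i\le\int_0^\infty\min\{1,e^{7/2}\lambda^{-2}\}\,\mathrm d\lambda=2e^{7/4}<12. \tag{11}$$

*Episodes with $I_k\ge s$.* By optional stopping,

$$\mathbb E\big[P_{I_k}\mathbb 1\{I_k\ge s\}\big]\le\mathbb E P_{I_k\vee s}\le\mathbb E P_s\le\mathbb E O_0\cdot\mathbb E Z_s .$$

Summing over $k\le m$ and using (9) and (10) gives the second term of the lemma.

*Episodes with $I_k<s$.* For a high level, set $G_k=G=1$. For a low level, set $G_k=O_{I_k}$ and $G=\max_{i\le s}O_i$. In both cases $P_{I_k}=G_k(1-A_{I_k})$, and $G_k\le G$ when $I_k<s$.

Given $\mathcal G_{I_k}$, we have $\hat U_k\ge u$ with probability at least $1-A_{I_k}$. So Lemma 4.2 gives $\mathbb E[N_k\mid\mathcal G_{I_k}]\ge Dz\cdot(1-A_{I_k})$. Since $G_k$ is $\mathcal G_{I_k}$-measurable,

$$\sum_{k\ge1}\mathbb E\big[P_{I_k}\mathbb 1\{I_k<s\}\big]\le\frac1{Dz}\sum_{k\ge1}\mathbb E\big[G_kN_k\mathbb 1\{I_k<s\}\big]\le\frac1{Dz}\,\mathbb E\Big[G\sum_{k\ge1}N_k\mathbb 1\{I_k<s\}\Big].$$

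The last inner sum is $s$ plus the number of further offers in the episode that contains offer $s$. Given $\mathcal G_s$, that number has mean at most $D$, and $G$ is determined. The right side is therefore at most $(r+1)\,\mathbb E[G]/z$. For low levels, (9) and (11) give $\mathbb E[G]\le72/(1-u)$. In both cases we obtain at most $144r/w$. □

**Integrating over the levels.**

**Lemma 4.6.** *In every epoch, $\sum_{k=1}^m\big(v^*-\mathbb E\,v(\hat U_k)\big)\lesssim\ell\sqrt{v^*}$.*

*Proof.* Let $L=\ell\sqrt{v^*}\le\ell$. The sum is at most $mv^*=L^2$, so we may assume $L>2$. By (8), it equals $\int_0^1\Gamma(u)\,\mathrm du$, where $\Gamma=\Delta\sum_{k\le m}\mathbb E P_{I_k}$.

Since $v$ is concave and nonnegative, $\int_0^1\Delta\le2v^*$. At a high level, $v(u)=\int_u^1\Delta\ge(1-u)\Delta(u)$. Combining this with the last expression in (2) gives

$$\text{high levels: }\ \Delta\le\frac{v^*}{1-u},\ \ b\le\frac{2v^*}{1-u};\qquad\text{low levels: }\ \Delta\le\frac{v^*}{z},\ \ b=v^*. \tag{12}$$

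We divide the levels into three groups.

*High levels with $z<1/L$, and low levels with $1-u<1/L$.* Since $u\le z$, these have total measure at most $2/L$, and (12) gives $\Delta\le2v^*$ on them. They contribute at most $4mv^*/L=4L$.

*Low levels with $z<1/L$, and high levels with $1-u<1/L$.* Here (5) gives $\mathbb E P_{I_k}\le\mathbb E P_0\le1/\ell+2/L\le3/L$. They contribute at most $(3m/L)\int_0^1\Delta\le6L$.

*Levels with $\min\{z,1-u\}\ge1/L$.* Since $z+(1-u)\ge1$, we have $w\ge1/(2L)$. We claim that

$$\Gamma\lesssim\frac{\Delta}{v^*w}+\sqrt{bm}\;w^{-6/7}. \tag{13}$$

If $\kappa\le w^{-6/7}$, this follows from $\Gamma\le m\Delta=\sqrt{bm}\,\kappa$. Otherwise $\kappa>1$, and we apply Lemma 4.5 with

$$r=\big\lceil\max\{1/v^*,\ m\kappa^{-7/6}\}\big\rceil\le m .$$

The exponential in that lemma is at most $\exp(-\kappa^{1/8}/8)\lesssim\kappa^{-7/6}$. Hence

$$\Gamma\lesssim\frac\Delta w\Big(\frac1{v^*}+m\kappa^{-7/6}\Big)=\frac{\Delta}{v^*w}+\sqrt{bm}\,\frac{\kappa^{-1/6}}{w}.$$

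As $\kappa^{-1/6}<w^{1/7}$, this proves (13).

The first term of (13) integrates to at most $4L$. By (12) and $z\ge u$, the second term is at most $\sqrt2\,L\,\big(u(1-u)\big)^{-6/7}$, whose integral is $O(L)$. □

**Combining the estimates.**

**Proof of Theorem 4.1.** Each epoch has exactly $3\ell+\ell^2$ episodes. Every epoch that begins within the first $k_0$ episodes has $\ell\le2\sqrt{k_0}$, so these values of $\ell$ sum to at most $4\sqrt{k_0}$.

*Regret against $\mathsf{ON}$.* The summands of (3) are nonnegative. In one epoch, Step 1 contributes at most $3\ell v^*$, and Step 3 contributes $O(\ell\sqrt{v^*})$ by Lemma 4.6. Since $v^*\le1$, there is a universal constant $C_1$ such that

$$\sum_{k\le k_0}\big(v^*-\mathbb E\,v(U_k)\big)+2v^*\sqrt{k_0}\le C_1\sqrt{v^*k_0}. \tag{14}$$

By Lemma 3.3, $v^*k_0\le\mathsf{ON}$. Therefore

$$\mathrm{Regret}(n)\le\min\big\{\mathsf{ON},\ C_1\sqrt{\mathsf{ON}}+3\big\}\le(C_1+3)\sqrt{\mathsf{ON}}.$$

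No policy collects more than $\lceil n/D\rceil$ rewards, so $\mathsf{ON}\le\lceil n/D\rceil$.

*Approximate regret.* Suppose that case (b) of Lemma 4.3 holds. By (4) and (14),

$$\mathrm{Regret}_\rho(n)\le3+C_1\sqrt{v^*k_0}-v^*k_0/12\le3+3C_1^2 .$$

Now suppose that case (a) holds. By Lemma 4.4, each epoch, complete or not, contributes at most $3\ell v^*+m\cdot2v^*/\ell=5\ell v^*$ to $\sum_{k\le k_0}\big(\beta^+-\mathbb E\,v(U_k)\big)$. With $y=v^*\sqrt{k_0}$, inequality (4) gives

$$\mathrm{Regret}_\rho(n)\le3+22y-k_0(\beta^+-\beta)\le3+22y-y^2/64 .$$

The right side is bounded above by a universal constant. □

## 5 LOWER BOUNDS FOR BOTH NOTIONS OF REGRET

### 5.1 Approximate regret

The constant in Theorem 4.1 cannot be replaced by zero, or by any quantity that vanishes as $d$ grows. The proof is in Appendix C.

**Theorem 5.1.** *There is a universal $c>0$ with the following property. For every $d\ge1$ and every policy that knows neither $F$ nor $n$, some distribution on $[0,1]$ and some $n\in\{1,d+1\}$ give $\mathrm{Regret}_\rho(n)\ge c$.*

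### 5.2 Regret against the optimal online policy

Theorem 5.2 of [6] states a lower bound of $\Omega(\sqrt n/d^{3/2})$, and its proof uses the notation of $\rho$-regret. By Theorem 3.1 above, no bound that grows with $n$ can hold for $\rho$-regret. The discrepancy arises in [6, Eq. (8)], which replaces $\rho\,\mathbb E[\mathsf{OPT}]$ by the online optimum, although the latter can be larger by an amount linear in $n$. We therefore read that result as a bound on $\mathrm{Regret}(n)$.

The next theorem improves it by a factor of $d$. Like [6], we use a pair of two-point distributions.

**Theorem 5.2.** *Let $n\ge d\ge1$ and $1\le M\le n/d$. Consider any policy that does not know $F$, even one that knows $n$ and $M$ and sees the rewards of blocked rounds. There is a distribution on $[0,1]$ for which*

$$\mathsf{ON}\le M\qquad\text{and}\qquad\mathrm{Regret}(n)\ge\frac{\sqrt M}{3072}-\frac12 .$$

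Taking $M=n/d$ and applying Theorem 4.1 shows that the minimax regret is $\Theta(\sqrt{n/d})$ once $n/d$ exceeds a universal constant. This holds whether or not blocked rewards are visible.

*Proof.* Set

$$a=\frac{Md}{3n}\le\frac13,\qquad q=\frac{a}{d(1-a)}\le\frac M{2n}\le\frac1{2d},\qquad\epsilon=\frac1{32\sqrt M},\qquad\lambda=\frac{\epsilon M}3 .$$

In environment $\pm$, the reward is $1$ with probability $q_\pm=(1\pm\epsilon)q$, and is $a$ otherwise.

Let $T$ be the number of rounds in which the resource is available, and let $J$ be the number of acceptances. Then $n\le T+dJ\le n+d$. Every policy satisfies

$$\mathbb E_\pm[\mathsf{ALG}]\le a\,\mathbb E_\pm[J]+(1-a)q_\pm\,\mathbb E_\pm[T]=\frac ad\,\mathbb E_\pm[T+dJ]\pm\frac\lambda n\,\mathbb E_\pm[T],$$

with equality if it never skips an available reward of $1$. The first term on the right lies in $[M/3,\,M/3+a]$. In particular, $\mathsf{ON}\le M/3+a+\lambda\le M$ in both environments.

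In environment $+$, accepting only the reward $1$ gives $\mathbb E_+[T]\ge n/(1+dq_+)\ge5n/8$. In environment $-$, accepting everything gives $T\le n/2+1$. Comparing the given policy with these two, its regrets in the two environments sum to at least

$$\lambda\Big(\frac18-\frac{\mathbb E_+[T]-\mathbb E_-[T]}{n}\Big)-2a-\frac\lambda n\ \ge\ \lambda\Big(\frac18-\delta\Big)-1 .$$

Here $\delta$ is the total variation distance between the two laws of $(X_1,\dots,X_n)$. Bounding the KL divergence of each round by the $\chi^2$ divergence, the KL divergence between these laws is at most

$$\frac{4n\epsilon^2q^2}{q_-(1-q_-)}\le10n\epsilon^2q\le\frac5{1024}.$$

Pinsker's inequality gives $\delta\le\sqrt{5/2048}<1/16$. So the two regrets sum to at least $\lambda/16-1=\sqrt M/1536-1$. □

## CONCLUSION AND FURTHER DIRECTIONS

A gambler who knows only the delay can earn the optimal fraction of the prophet's reward up to an additive universal constant. She can do so while approaching the online optimum at the minimax rate $\sqrt{n/d}$.

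Three questions remain. Our constant in Theorem 4.1 is far larger than the $3/2$ of Theorem 3.1, and the best trade-off between the constants in the two guarantees is open. Our bound on the prophet uses a common delay, so reward-dependent delays would need a new argument. With several resources, the best decision can depend on when each busy unit returns, and we do not know whether both guarantees can still be achieved together.

## A OMITTED PROOFS FROM SECTION 3

**Proof of Lemma 3.2.** The function $Q$ is integrable and $p$ is smooth and monotone, so $v$ is absolutely continuous. Clearly $v\ge0$ and $v(1)=0$. Since $p'(u)=-D/(1+du)^2$, almost everywhere

$$v'(u)=d\int_0^{p(u)}Q(q)\,\mathrm dq-\frac{x(u)}{z(u)} .$$

Substituting $\int_0^{p}Q=v/(Dz)$ gives the second expression in (2). Substituting $\int_0^{p}Q=px+\mathbb E(X-x)^+$ and $1/z=1+dp$ gives the first. The first expression is nonincreasing in $u$ because $x(u)$ is nondecreasing. □

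**Proof of Lemma 3.3.** For any policy, the number $T$ of available rounds and the number $J$ of acceptances satisfy $n\le T+dJ\le n+d$.

For threshold $u$, write $p=p(u)$. Availability in round $t$ is independent of the offer in that round. So $\mathbb E[J]=p\,\mathbb E[T]$, and the expected reward is $\mathbb E[T]\int_0^pQ$. The first two claims follow from $n\le(1+dp)\,\mathbb E[T]\le n+d$. The lower bound on $\mathsf{ON}$ follows by choosing the best threshold.

Now take any online policy, and condition on a past at which the resource is available. If the policy accepts with conditional probability $p$, its conditional expected reward is at most $\int_0^pQ\le(1+dp)\,v^*/D$. Summing over rounds bounds its expected reward by $\mathbb E[T+dJ]\,v^*/D\le(n+d)\,v^*/D$. □

## B OMITTED PROOF FROM SECTION 4

**Proof of Lemma 4.3.** By (1), the three recorded offers have independent uniform levels. Their median has c.d.f. $3u^2-2u^3$. Hence

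$$W(u)=\alpha+(1-\alpha)H(u)=\frac{1+2d\,H(u)}{2d+1},\qquad H(u)=\frac{u+3u^2-2u^3}{2}.$$

We have $u/2\le H(u)\le3u/2$ and $1-H(u)=H(1-u)$. So $\rho z\le W\le3\rho z$ and $1-W(u)=(1-\alpha)H(1-u)$. Since $1/2\le\rho\le2/3\le1-\alpha$, this gives (5).

Let $g=v^*-v$. This function is convex and nonnegative, $g(1)=v^*$, and $g'\le1$ by (2). If $\int_0^1g>v^*/8$, then $v^*-\beta\ge(1-\alpha)\int_0^1g\ge v^*/12$, which is (b). So assume that $\int_0^1g\le v^*/8$.

Let $\psi(u)=u(1-u)(2u-1)$. Then $H'=1+\psi'/2$, $\psi(0)=\psi(1)=0$, and $\int_0^1\psi=0$. Integration by parts gives $\beta^+-\beta=\frac{1-\alpha}{2}\,\sigma$, where

$$\sigma=\int_0^1\big(g'(u)-g'(\tfrac12)\big)\psi(u)\,\mathrm du .$$

The integrand is nonnegative. Put $a=\max\{g'(1/2),0\}$ and $h=(g'-a)^+$, so that $0\le h\le1$. On $[3/4,1]$ we have $\psi(u)\ge\frac38(1-u)$, and therefore

$$\sigma\ge\frac38\int_{3/4}^1h(u)\,(1-u)\,\mathrm du .$$

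Convexity and $g\ge0$ give $a/4\le g(3/4)$. Jensen's inequality gives $g(3/4)\le2\int_{1/2}^1g\le v^*/4$. Thus

$$\int_{3/4}^1h\ \ge\ g(1)-g(\tfrac34)-\frac a4\ \ge\ \frac{v^*}2 .$$

Among functions with values in $[0,1]$ and a given integral, the integral against $1-u$ is smallest for the indicator of an interval ending at $1$. Hence $\sigma\ge\frac38\cdot\frac12(v^*/2)^2=\frac3{64}(v^*)^2$. Since $(1-\alpha)/2\ge1/3$, this gives (a). □

## C OMITTED PROOF FROM SECTION 5

**Proof of Theorem 5.1.** Let $\epsilon=1/200$, $a=\epsilon^4$ and $b=\epsilon^2$. Suppose that a policy has $\rho$-regret at most $\epsilon^5$ at horizons $1$ and $D$, for every distribution on $[0,1]$. At most one reward can be collected in $D$ rounds.

For $t\le D$, let $f_t$ be the probability that the policy skips the first $t-1$ rewards when they all equal $a$. Let $g_t\le f_t$ be the probability that it does so and then accepts $X_t=b$. We use three instances.

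*First instance.* Take $X\equiv a$ and $n=1$. The policy must accept with probability at least $\rho-\epsilon$, so $f_t\le1-\rho+\epsilon$ for $t\ge2$. Since $1+d(1-\rho)=\rho D$, we get $\sum_tf_t\le(\rho+\epsilon)D$.

*Second instance.* Take $n=D$, with $X=b$ with probability $\epsilon/D$ and $X=a$ otherwise. The value $b$ appears with probability at least $\epsilon-\epsilon^2/2$, and appears more than once with probability at most $\epsilon^2/2$. Therefore

$$\rho b\Big(\epsilon-\frac{\epsilon^2}2\Big)-\epsilon^5\le\mathbb E[\mathsf{ALG}]\le a+b\Big(\frac\epsilon D\sum_tg_t+\frac{\epsilon^2}2\Big).$$

Dividing by $b\epsilon$ gives $\sum_tg_t\ge(\rho-3\epsilon)D$. Hence $\sum_t(f_t-g_t)\le4\epsilon D$.

*Third instance.* Take $n=D$, with $X=1$ with probability $\epsilon/D$. Conditionally on $X\ne1$, let $X=b$ with probability $1/D$ and $X=a$ otherwise. Let $\pi_t$ be the probability that the first $t-1$ rewards contain no $1$ and are all skipped. Splitting on the position of the first $b$,

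$$\pi_t\le\Big(\frac dD\Big)^{t-1}f_t+\frac1D\sum_{s<t}(f_s-g_s)\le\Big(\frac dD\Big)^{t-1}f_t+4\epsilon .$$

We have $\sum_{t=2}^D(d/D)^{t-1}=d\big(1-(d/D)^d\big)\le d(1-1/e)$ and $d(1-\rho)\ge D/6$. It follows that

$$\frac1D\sum_t\pi_t\le\rho-\frac1{6e}+5\epsilon .$$

Now $\mathbb E[\mathsf{ALG}]\le b+\frac\epsilon D\sum_t\pi_t+\epsilon^2/2$, while $\rho\,\mathbb E[\mathsf{OPT}]\ge\rho\epsilon-\epsilon^2/2$. Thus

$$\mathrm{Regret}_\rho(D)\ge\epsilon\Big(\frac1{6e}-7\epsilon\Big)>\epsilon^5,$$

a contradiction. The theorem holds with $c=\epsilon^5$. □
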